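\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sreg}{\mathscr{R}^+}
\newcommand{\svio}{\mathscr{C}^+}
\newcommand{\ereg}{\overline{\mathscr{R}}}
\newcommand{\evio}{\overline{\mathscr{C}}}
\newcommand{\face}{\mathcal{F}}
\newcommand{\tg}{\tilde g}
\newcommand{\rall}{\rho^{\mathrm{all}}}
\newcommand{\dop}{\textsc{dop}}
\newcommand{\dol}{\textsc{dol}}

\title{Logarithmic Regret in Every Constrained Markov Decision Process}
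\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an episodic constrained Markov decision process (CMDP), a learner maximises reward subject to lower bounds on several utilities, while the transitions, rewards and utilities are all unknown. Without constraints, regret on a fixed instance can be made logarithmic in the number of episodes $T$. With constraints, optimal policies randomise with probabilities that can only be learned to accuracy $T^{-1/2}$, and existing regret bounds are of order $\sqrt T$.

We obtain logarithmic regret in every feasible tabular CMDP. No Slater condition, safe policy, uniqueness or nondegeneracy is needed. First, a doubly-optimistic planner has $O(\Gamma^{-1}\log T)$ \emph{strong} regret, in which errors do not cancel across episodes, and $\widetilde O(\sqrt T)$ strong violation. The gap $\Gamma$ is positive in every instance. Second, another method makes the expected regret and the expected violation \emph{both} $O(\log T)$. Both methods run in polynomial time. We also show that the violation in the first result cannot be reduced below $\sqrt T$, and that neither metric in the second can be replaced by its strong form. The proofs extend a dual analysis of safe linear bandits, and combine it with a feedback rule that corrects errors only within an unknown subspace.
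\end{abstract}

\section{Introduction}

The \textbf{constrained Markov decision process (CMDP) problem:} A learner faces an unknown finite MDP for $T$ episodes. Each policy $\pi$ has an expected reward $V_0^\pi$ and expected utilities $V_1^\pi,\dots,V_m^\pi$. Given levels $\alpha_1,\dots,\alpha_m$, the target is
\begin{equation}\label{eq:cmdp}
\alpha_0:=\max\{V_0^\pi : V_i^\pi\ge\alpha_i \text{ for } i=1,\dots,m\}.
\end{equation}
The program is known to be feasible, but no feasible policy is supplied. In episode $t$ the learner runs a policy $\pi_t$ and observes one trajectory.

Write $g_i(\pi):=V_i^\pi-\alpha_i$ for $0\le i\le m$. Two pairs of metrics are in common use. The \emph{strong regret} and \emph{strong violation} \citep{efroni2020} charge each episode for its own shortfall:
\[
\sreg_T:=\sum_{t\le T}(-g_0(\pi_t))_+,\qquad \svio_T:=\sum_{t\le T}\max_{i\ge1}(-g_i(\pi_t))_+ .
\]
The \emph{expected regret} and \emph{expected violation} \citep[e.g.][]{wei2022} compare expected totals:
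\[
\ereg_T:=-\E\sum_{t\le T}g_0(\pi_t),\qquad \evio_T:=\max_{i\ge1}\Big(-\E\sum_{t\le T}g_i(\pi_t)\Big).
\]

\paragraph{Motivating Examples.} If an episode is one patient's course of treatment, a surplus for one patient does not make up for a shortfall for another, so the strong metrics apply. If an episode is a day of operating a network under an annual service contract, totals are what matter. In both cases one system is run for a long time, which makes the cost of learning on a \emph{fixed} instance relevant.

\paragraph{Learning a Fixed Instance.} For unconstrained MDPs this cost is $O(\log T)$ \citep{simchowitz2019}. The reason is that it suffices to identify a best action in each state, which is a discrete task. In a CMDP, every optimal policy may be randomised, with probabilities that vary continuously with the unknown model. The learner then cannot expect ever to play an optimal policy. We ask:
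\begin{quote}
\begin{tcolorbox}[colback=gray!20]
Does every feasible CMDP admit logarithmic regret, and can the constraint violation be logarithmic at the same time?
\end{tcolorbox}
\end{quote}

\paragraph{Our Contributions} answer this for episodic tabular CMDPs.
\begin{itemize}[wide,nosep,leftmargin=10pt]
\item \textbf{A strong metric cannot be logarithmic together with the other cost.} On a family of two-action instances with constant gap, every algorithm has $\max(\E\sreg_T,\evio_T)$ and $\max(\ereg_T,\E\svio_T)$ of order at least $\sqrt T$ infinitely often, on almost every fixed instance (Theorem~\ref{thm:lower}).
\item \textbf{Strong regret is logarithmic in every CMDP.} A doubly-optimistic planner, \dop, has $\sreg_T=O(\Gamma^{-1}\log T)$ and $\svio_T=\widetilde O(\sqrt T)$ (Theorem~\ref{thm:strong}). The factor $\Gamma^{-1}\log T$ is optimal.
\item \textbf{Expected regret and violation are simultaneously logarithmic in every CMDP.} A second method, \dol, has $\max(\ereg_T,\evio_T)=O(\log T)$ (Theorem~\ref{thm:both}). The constant is polynomial in the size of the CMDP and in one condition number, which the method does not know.
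\end{itemize}
Thus, of the four ways to pair a regret metric with a violation metric, exactly one allows both to be logarithmic on all instances. To our knowledge, these are the first logarithmic regret bounds for online learning in general CMDPs.

\paragraph{Technical novelty.} We start from the analysis of safe linear bandits by \citet{gangrade2024}. They classify the rounds of doubly-optimistic play by the constraints that it activates. A poor choice of constraints forces a large noise scale, by a gap that comes from global sensitivity analysis. A good choice yields a reward that is at least optimal.

Their theorem does not apply to CMDPs. The learner cannot play a chosen point of the linear program, because unknown transitions determine which point a policy induces. These programs are also routinely degenerate. We use two new arguments.

a) \emph{We round the optimistic Lagrange multiplier to one of finitely many basic multipliers.} If the rounded multiplier is optimal, the regret of an episode is at most three times its regret in an unconstrained MDP. This needs no regularity of the optimum.

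b) \emph{We cancel the remaining bias by feedback on the observed utilities.} In a degenerate instance, some directions of the observed error are pure noise, and reacting to them is costly. Our rule controls only the other directions, without ever estimating which they are.

\subsection{Related Work}

\paragraph{Online CMDPs.} \citet{efroni2020} proved $\widetilde O(\sqrt T)$ bounds on both strong metrics. These have been extended to policy optimisation \citep{muller2024,stradi2025}, and recently to linear CMDPs without strict feasibility \citep{zhou2026}. Under a Slater condition, the violation can be made bounded or zero, while the regret remains polynomial \citep{liu2021,wei2022}. The closest instance-dependent result is that of \citet{jiang2024}, who identify an optimal basis and then re-solve. They obtain $\widetilde O(1/\epsilon)$ sample complexity with a generative model. Our learner must instead reach states by acting, and is charged for every episode.

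\paragraph{Constrained Bandits.} \citet{gangrade2024} obtain $O(\log^2T)$ strong regret and $\widetilde O(\sqrt T)$ violation for linear bandits, under a rank condition at the optimum. A similar tradeoff was recently shown for contextual bandits with general function classes \citep{contextual2026}. For bandits with knapsacks, \citet{flajolet2015} and \citet{li2021} obtain logarithmic regret under nondegeneracy assumptions. With hard budgets, degeneracy can put the value of the linear program out of reach by $\Omega(\sqrt T)$ \citep{chen2024}. None of these models has controlled transitions.

\paragraph{Tools.} \dop\ is the bonus-based planner of \citet{efroni2020} and \citet{brantley2020}, with a doubled bonus. We clip small bonuses as in \citet{simchowitz2019}, count visits as in \citet{dann2017}, and explore as in \citet{kaufmann2021}. Finding active constraints by thresholding at a root of the error is an idea of \citet{facchinei1998}. Our feedback rule is a form of the strategy of \citet{blackwell1956}. Related drift arguments appear in \citet{huang2011} and \citet{flajolet2015}.

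\section{Problem Setup}

\paragraph{Setting.} There are $S$ states, $A$ actions, $H$ steps per episode, a fixed initial state, and $m\ge1$ constraints. Put $d:=m+1$. We write $z=(h,s,a)$ for a step, state and action. At $z$, the environment draws a next state and $d$ signals from a fixed law, independently of the past. The next state has law $P_z$, and signal $i$ has mean $f_i(z)$. Signal $0$ is the reward.

\paragraph{Play.} Policies are Markov and may be randomised. The learner chooses $\pi_t$ from past episodes, and observes the states and signals along its trajectory. Let $q^\pi(z)$ be the probability that $\pi$ visits $z$, so that $V_i^\pi=\ip{f_i,q^\pi}$. The vectors $q^\pi$ form a polytope $\mathcal Q$, defined by nonnegativity and flow conservation \citep{altman1999}. Hence \eqref{eq:cmdp} is a linear program. Its set of optimal policies is $\Pi^*=\{\pi:g(\pi)\ge0\}$, where $g=(g_0,\dots,g_m)$.

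\paragraph{Assumptions.} Signals lie in $[0,1/H]$, so that episode totals lie in $[0,1]$. The levels $\alpha_i$ lie in $[0,1]$, and \eqref{eq:cmdp} is feasible. We assume nothing else.

\section{A Doubly-Optimistic Planner}

\subsection{Estimates and Noise Scales}

Fix $\delta\in(0,1)$, and let $n_t(z)$ count the visits to $z$ before episode $t$. Define
\[
\Lambda:=S+\log(dSAHT/\delta),\qquad b_t(z):=\sqrt{\Lambda/\max(\Lambda,n_t(z))}.
\]
The \emph{empirical model} uses the sample averages $\hat P_z$ and $\hat f_i(z)$. An unvisited $z$ has $\hat f_i(z)=0$ and leads to a sink, where nothing more is collected. The \emph{optimistic model} has transitions $\hat P$ and signals $\hat f_i+2b_t$. Hats and tildes denote quantities in these two models at episode $t$. For instance, $\tg_i(\pi)=\tilde V_i^\pi-\alpha_i$.

\begin{definition}
The \emph{noise scale} of $\pi$ is $\rho_t(\pi):=\ip{b_t,\hat q^\pi}$. Its counterpart in the true model is $\beta_t(\pi):=\ip{b_t,q^\pi}$.
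\end{definition}

We write $V_i^\pi(z)$, $\rho_t(\pi;z)$ and $\beta_t(\pi;z)$ for the same expected sums when the trajectory starts at $z$ and then follows $\pi$. The following standard facts are proved in \S\ref{app:noise}.

\begin{lemma}\label{lem:noise}
For any algorithm, there is an event of probability at least $1-\delta/2$, called \emph{consistency}, on which the following hold for all $t\le T$, $\pi$ and $i$.
\begin{enumerate}[label=(\alph*),nosep]
\item $|\hat V_i^\pi-V_i^\pi|\le\rho_t(\pi)$, and hence $\rho_t(\pi)\le\tilde V_i^\pi-V_i^\pi\le3\rho_t(\pi)$.
\item $\rho_t(\pi)\le H\beta_t(\pi)$ and $\beta_t(\pi)\le H\rho_t(\pi)$.
\item The laws of the trajectory of $\pi$ under $P$ and $\hat P$ are within $\rho_t(\pi)$ in total variation. Every transition of $\hat P$, except to the sink, is possible under $P$.
\item $\sum_{t\le T}\beta_t(\pi_t)\le2H\sqrt{7SA\Lambda T}$, and for every $x>0$,
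\[
\sum_{t\le T}\ip{b_t\ind\{b_t\ge x\},q^{\pi_t}}\le\frac{14SAH\Lambda}{x},\qquad
\#\{t\le T:\beta_t(\pi_t)\ge x\}\le\frac{56SAH^2\Lambda}{x^2}.
\]
\end{enumerate}
Parts (a) and (b) also hold from any starting triple $z$.
\end{lemma}

Because the bonus is doubled, part (a) says that all $d$ values of a policy are overestimated by \emph{comparable} amounts. We use this in Lemma~\ref{lem:good}.

\subsection{Doubly-Optimistic Planning}

\dop\ solves the CMDP of the optimistic model,
\begin{equation}\label{eq:opt}
\max\{\tilde V_0^\pi:\tilde V_i^\pi\ge\alpha_i\text{ for }i\ge1\},
\end{equation}
which is a linear program in $\hat q^\pi$.

\begin{algorithm}[ht]
\caption{Doubly-Optimistic Planning (\dop)}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Solve \eqref{eq:opt} for an occupancy vector $\hat q$ and multipliers $\lambda\in\mathbb R_+^m$. (If it is infeasible, play any policy.)
\STATE Set $\nu_t=(1,\lambda)/(1+\|\lambda\|_1)$.
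\STATE Play $\pi_t(a|h,s)\propto\hat q(h,s,a)$. Where $\hat q(h,s,\cdot)=0$, take an optimal action of the unconstrained MDP with transitions $\hat P$ and reward $\sum_i\nu_{t,i}(\hat f_i+2b_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By linear programming duality, $\hat q$ is optimal for this unconstrained MDP, and so uses only its optimal actions. Therefore
\begin{equation}\label{eq:kkt}
\pi_t\text{ maximises }\textstyle\sum_i\nu_{t,i}\tilde V_i^\pi\text{ from every }(h,s),\qquad\text{and}\qquad \nu_{t,i}\,\tg_i(\pi_t)=0\text{ for }i\ge1 .
\end{equation}

\section{Warm Up: Square-Root Bounds}

We first recall the usual argument \citep{efroni2020}.

\begin{proposition}\label{prop:warm}
Under consistency, \eqref{eq:opt} is feasible, and each of its solutions $\pi$ satisfies $\tg_i(\pi)\ge0$ and $g_i(\pi)\ge-3\rho_t(\pi)$ for all $0\le i\le m$. Hence \dop\ has $\max(\sreg_T,\svio_T)\le16H^2\sqrt{SA\Lambda T}$.
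\end{proposition}
\begin{proof}
By Lemma~\ref{lem:noise}(a), any $\pi^*\in\Pi^*$ has $\tg(\pi^*)\ge0$. So \eqref{eq:opt} is feasible and has value at least $\alpha_0$. The bound on $g_i$ follows from (a). Sum it using (b) and (d).
\end{proof}

\paragraph{What Would Improve This?} In an unconstrained MDP, a policy with a small noise scale mostly takes optimal actions, and these cost nothing. In a CMDP, a policy can take the right actions in slightly wrong proportions. We next show how much of this cost is unavoidable.

\section{Impossibility of Two Logarithmic Bounds with a Strong Metric}

Take $S=H=m=1$, $\alpha_1=1/4$, and two actions. The first has reward $1$ and utility $0$. The second has reward $0$ and a Bernoulli$(p)$ utility, where $p\in[1/2,3/4]$.

\begin{theorem}\label{thm:lower}
For every algorithm, which may know $T$, and for Lebesgue-almost every $p$, there are infinitely many $T$ such that
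\[
\max(\E\sreg_T,\ \evio_T)\ge\sqrt T/720\qquad\text{and}\qquad\max(\ereg_T,\ \E\svio_T)\ge\sqrt T/720 .
\]
\end{theorem}

This is a fixed-instance form of the precision barrier of \citet{gangrade2024}, and is proved in \S\ref{app:lower}. The optimal policy takes the second action with probability $1/(4p)$, and the learner's average probability must miss this by order $T^{-1/2}$. Two options remain. The learner can always err towards higher reward, or it can make its error nearly unbiased. We carry out the first in \S\ref{sec:structure}--\ref{sec:strong} and the second in \S\ref{sec:both}.

\section{Structure of Doubly-Optimistic Play, and Gaps}\label{sec:structure}

\subsection{Basic Multipliers}

A \emph{multiplier} is a probability vector $\nu=(\nu_0,\dots,\nu_m)$. Consider the true MDP with the single reward $\sum_i\nu_if_i$. Let $\Delta_\nu(z)\ge0$ be the suboptimality of $z=(h,s,a)$ in this MDP, that is, the optimal value of $(h,s)$ minus the optimal action value of $z$. Let $\varphi(\nu):=\max_\pi\ip{\nu,g(\pi)}$. Telescoping the Bellman equation gives
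\begin{equation}\label{eq:pd}
\ip{\nu,g(\pi)}=\varphi(\nu)-\ip{\Delta_\nu,q^\pi}.
\end{equation}
We have $\varphi\ge0$, since $g\ge0$ on $\Pi^*$. Call $\nu$ \emph{optimal} if $\varphi(\nu)=0$, and \emph{poor} otherwise. Let $\nu^*$ be an optimal multiplier with the largest weight on the reward, and put $\kappa:=\nu_0^*$. Duality for the feasible linear program \eqref{eq:cmdp} gives $\kappa>0$. When there is no strictly feasible policy, some optimal multipliers have $\nu_0=0$.

The \emph{cell} of a deterministic policy is the set of $\nu$ for which it is optimal from every $(h,s)$. The Bellman inequalities of a fixed policy are linear in $\nu$, so each cell is a polytope. The cells cover the simplex, and on each of them $\varphi(\nu)$ and every $\Delta_\nu(z)$ are linear in $\nu$.

\begin{definition}
A \emph{basic multiplier} is a vertex of a cell. A multiplier $\nu$ \emph{activates} a basic multiplier $v$ if
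\[
v_i\le d\,\nu_i\ \text{ for all }i,\qquad\varphi(v)\le d\,\varphi(\nu),\qquad\Delta_v(z)\le d\,\Delta_\nu(z)\ \text{ for all }z .
\]
\end{definition}

Basic multipliers take the place of the basic index sets of \citet{gangrade2024}. They appear only in the analysis. The results of this section are proved in \S\ref{app:strong}.

\begin{proposition}\label{prop:activate}
Every multiplier activates some basic multiplier.
\end{proposition}

\subsection{Gaps and Their Consequences}

\begin{definition}
The \emph{gap} of a poor basic multiplier is $\Gamma(v):=\kappa\varphi(v)$. The gap of an optimal one is the smallest positive value of $\Delta_v$, or $1$ if there is none. The \textbf{gap of the CMDP} is $\Gamma:=\min_v\Gamma(v)$.
\end{definition}

There are finitely many basic multipliers, so $\Gamma>0$ in every instance. In the family of Theorem~\ref{thm:lower}, $\Gamma\ge1/12$.

\begin{example}\label{ex}
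Let $S=H=m=1$, with three actions whose mean (reward, utility) pairs are $(1,0)$, $(3/4,1/2)$ and $(0,1)$. Let $\alpha_1=1/2$. The optimum is the second action, which is a degenerate vertex. For $\nu=(1-w,w)$,
\[
\varphi(\nu)=\max\{(1-3w)/4,\ 0,\ (5w-3)/4\}.
\]
The basic multipliers $w=1/3$ and $w=3/5$ are optimal, with gaps $1/3$ and $1/5$, and $\kappa=2/3$. The basic multipliers $w=0$ and $w=1$ are poor, with gaps $1/6$ and $1/3$. So $\Gamma=1/6$.
\end{example}

\paragraph{Poor Multipliers.} These can be activated only while the noise scale is large.

\begin{lemma}\label{lem:poor}
Under consistency, every solution $\pi$ of \eqref{eq:opt} has $\tg_0(\pi)\le3\rho_t(\pi)/\kappa$. If the multiplier $\nu_t$ of \dop\ activates a poor $v$, then $\rho_t(\pi_t)\ge\Gamma(v)/(3d)$.
\end{lemma}

\paragraph{Optimal Multipliers.} When one of these is activated, errors in the mixing probabilities cause no regret.

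\begin{lemma}\label{lem:good}
Under consistency, if $\nu_t$ activates an optimal $v$, then $(-g_0(\pi_t))_+\le3\ip{\Delta_v,q^{\pi_t}}$.
\end{lemma}

The idea is that every constraint with $v_i>0$ is tight in the optimistic model, and so is violated in the true one. A shortfall in reward therefore cannot be explained by surplus utility. It must come from actions with $\Delta_v(z)>0$. The proof never divides by $v_0$, which is why strict feasibility is unnecessary.

\section{Controlling Strong Regret}\label{sec:strong}

In both cases above, regret can be charged to bonuses that exceed a fixed threshold. This gives our first main result, proved in \S\ref{app:strong}.

\begin{theorem}\label{thm:strong}
In every feasible CMDP, with probability at least $1-\delta$, \dop\ satisfies
\[
\sreg_T\le\frac{1512\,d^2H^5SA\Lambda}{\Gamma}\qquad\text{and}\qquad\max(\sreg_T,\svio_T)\le16H^2\sqrt{SA\Lambda T}.
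\]
\end{theorem}

\paragraph{Tightness.} By Theorem~\ref{thm:lower}, logarithmic strong regret forces violation of order $\sqrt T$, even in expectation. The factor $\Gamma^{-1}\log T$ is also necessary. A Bernoulli bandit with utility identically $1$ and $\alpha_1=0$ is a CMDP in which $\Gamma$ is the usual smallest gap, and the lower bound of \citet{lai1985} applies to it.

\section{Controlling Expected Regret and Violation Together}\label{sec:both}

We now use double optimism only to find which actions and constraints matter. The proportions are then set by feedback. Proofs are in \S\ref{app:both}.

\subsection{The Optimal Face}

For a set $Z$ of triples, let $\face(Z)$ be the policies that, at each $(h,s)$ occurring in $Z$, use only actions with $(h,s,a)\in Z$. For $J\subset\{1,\dots,m\}$, let $\Sigma(J)$ be the \emph{slack vectors} $\sigma\in[0,2]^m$ that vanish outside $J$. Write $g_{1:m}=(g_1,\dots,g_m)$, and define
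\begin{align*}
Z^*&:=\{z:q^\pi(z)>0\text{ for some }\pi\in\Pi^*\},& J^*&:=\{i\ge1:g_i(\pi)>0\text{ for some }\pi\in\Pi^*\},\\
\mathcal U&:=\{g_{1:m}(\pi)-\sigma:\pi\in\face(Z^*),\ \sigma\in\Sigma(J^*)\},&\mathcal L&:=\operatorname{span}\mathcal U .
\end{align*}

\begin{lemma}\label{lem:face}
Every optimal multiplier $\nu$ vanishes on $J^*$, and satisfies $\ip{\nu,g(\pi)}=0$ for all $\pi\in\face(Z^*)$. Moreover, there is a $\gamma\in(0,\kappa]$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item if $\zeta\ge0$ and $g_i(\pi)\ge-\zeta$ for all $0\le i\le m$, then $\|q^\pi-q^{\pi^*}\|_1\le\zeta/\gamma$ for some $\pi^*\in\Pi^*$;
\item $\max_{\pi\in\Pi^*}q^\pi(z)\ge\gamma$ for $z\in Z^*$, and $\max_{\pi\in\Pi^*}g_i(\pi)\ge\gamma$ for $i\in J^*$;
\item $\mathcal U$ contains every $\mu\in\mathcal L$ with $\|\mu\|_2\le\gamma$.
\end{enumerate}
\end{lemma}

We fix such a $\gamma$, and regard $1/\gamma$ as the \emph{condition number} of the instance. By the lemma, it suffices to play in $\face(Z^*)$ and keep the expected sum of $g_{1:m}(\pi_t)-\sigma_t$ small. The regret is then small as well, even though $\alpha_0$ is unknown.

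\subsection{Double Optimism with a Ledger}

\dol\ records the observed version of this sum in a \emph{ledger} $Y_t\in\mathbb R^m$. Only the component of $Y_t$ in $\mathcal L$ should be controlled. In Example~\ref{ex}, $\mathcal L=\{0\}$: under the optimal action the ledger is a random walk, and steering it back would require suboptimal actions. If instead $\alpha_1=1/4$, then $\mathcal L=\mathbb R$, and steering corrects the mixture of the first two actions.

\begin{algorithm}[ht]
\caption{Double Optimism with a Ledger (\dol)}
\begin{algorithmic}
\STATE Set $\delta=1/T$, $K=56H^8SA\Lambda$ and $Y_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Let $\varepsilon_t=(K/t)^{1/8}$, and let $\tilde\pi_t$ solve \eqref{eq:opt}.
\STATE Let $\mathcal C_t$ be the feasible policies of \eqref{eq:opt} whose objective is within $\varepsilon_t^2$ of the maximum.
\IF{\eqref{eq:opt} is infeasible, or $\rho_t(\tilde\pi_t)>\varepsilon_t^3$, or $\max_{\mathcal C_t}\rho_t>\varepsilon_t^2$}
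\STATE \emph{Explore:} play a maximiser of $\rho_t$ over all policies, and set $Y_{t+1}=Y_t$.
\ELSE
\STATE $Z_t=\{z:\max_{\pi\in\mathcal C_t}\hat q^\pi(z)\ge\varepsilon_t\}$ and $J_t=\{i\ge1:\max_{\pi\in\mathcal C_t}\tg_i(\pi)\ge\varepsilon_t\}$.
\STATE $D_t=\max\{\ip{Y_t,\sigma-\hat g_{1:m}(\pi)}:\pi\in\face(Z_t),\sigma\in\Sigma(J_t)\}$ and $e_t=\|Y_t\|_1\max_{\face(Z_t)}\rho_t$.
\STATE If $D_t\ge3e_t+9m$, \emph{correct:} let $(\pi_t,\sigma_t)$ attain $D_t$.
\STATE Otherwise, \emph{probe:} let $\pi_t$ maximise $\rho_t$ over $\face(Z_t)$, and let $\sigma_t=0$.
\STATE Play $\pi_t$, observe the total utilities $G_t\in[0,1]^m$, and set $Y_{t+1}=Y_t+G_t-\alpha_{1:m}-\sigma_t$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each episode needs $O(SAH+m)$ linear programs of polynomial size. The next lemma says that the exploration test eventually admits only the correct face, and that passing it requires only \emph{constant} accuracy away from that face. Write
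\[
\rho_t^*:=\max_{\pi\in\face(Z^*)}\rho_t(\pi),\qquad\rall_t:=\max_\pi\rho_t(\pi).
\]

\begin{lemma}\label{lem:test}
Suppose that consistency holds and $\varepsilon_t\le\gamma/8$.
\begin{enumerate}[label=(\alph*),nosep]
\item If episode $t$ does not explore, then $(Z_t,J_t)=(Z^*,J^*)$.
\item If $\rall_t\le\gamma^2/32$ and $\rho_t^*\le\varepsilon_t^3/4$, then episode $t$ does not explore.
\end{enumerate}
\end{lemma}

\subsection{Simultaneous Logarithmic Bounds}

\begin{theorem}\label{thm:both}
There is an absolute constant $C$ such that in every feasible CMDP, for every $T\ge2$ and $n\le T$, \dol\ satisfies
\[
\max(\ereg_n,\evio_n)\le C\,\frac{m^{5/2}H^8SA\,\big(S+\log(dSAHT)\big)}{\gamma^{10}} .
\]
\end{theorem}

To see why, note that each correction shrinks the component of the ledger in $\mathcal L$ by a constant in expectation. This component cannot shrink forever, so a constant fraction of episodes must probe or explore. Policies on the optimal face are then known to accuracy $\sqrt{\log T/t}$. The component outside $\mathcal L$ has size $\sqrt{t\log T}$, but it affects $D_t$ only through estimation error. The product of these two quantities is $\log T$.

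Since the bound holds for all $n\le T$, restarting with horizons $2^{2^k}$ removes the need to know $T$. On the boundary of feasibility, the same method controls both strong metrics.

\begin{corollary}\label{cor}
If $m=1$ and $\alpha_1=\max_\pi V_1^\pi$, then with probability at least $1-1/T$, both $\sreg_T$ and $\svio_T$ of \dol\ obey the bound of Theorem~\ref{thm:both}.
\end{corollary}

\section{Discussion}

Randomised optima do not force $\sqrt T$ regret in CMDPs. The unavoidable error in the mixing probabilities can be directed entirely into the violation, or removed from both costs in expectation. This settles the order of growth in $T$ on fixed tabular instances.

It does not settle the constants. The quantities $\Gamma$ and $\gamma$ can be small when an instance is close to, but not at, a degeneracy, and we have not optimised the powers of $H$, $m$ and $1/\gamma$. We also prove no worst-case $\sqrt T$ bound for \dol. Sharp constants, average-reward CMDPs and function approximation remain open.

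\appendix

\section{Properties of the Noise Scale}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\bar n_t(z):=\sum_{\tau<t}q^{\pi_\tau}(z)$. Consistency is the event that only transitions of positive probability are observed, and that for all $t\le T$, $z$ and $i$,
\[
\mathrm{TV}(\hat P_z,P_z)\le b_t(z),\qquad H|\hat f_i(z)-f_i(z)|\le b_t(z),\qquad n_t(z)\ge\bar n_t(z)/2-2\Lambda .
\]
The first two conditions are trivial when $b_t(z)=1$. For a fixed $z$ and sample size, Hoeffding's inequality and a union bound over sets of states and over signals show that they fail with probability at most $(2^S+2d)e^{-2\Lambda}$. A Bernoulli$(q)$ variable $X$ has $\E e^{-X}\le e^{-q/2}$, so $\exp(\bar n_t(z)/2-n_t(z))$ is a supermartingale. By Ville's inequality, the third condition ever fails at $z$ with probability at most $e^{-2\Lambda}$. The total is at most $SAHT(2^S+2d+1)e^{-2\Lambda}\le\delta/2$.

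(a) By telescoping, $\hat V_i^\pi-V_i^\pi$ is the expected sum, along an empirical trajectory, of
\[
(\hat f_i-f_i)(z)+\ip{\hat P_z-P_z,W}.
\]
Here $W$ is the true value of $\pi$ from the next step, which lies in $[0,1-1/H]$. Each term has magnitude at most $b_t(z)$. Finally, $\tilde V_i^\pi=\hat V_i^\pi+2\rho_t(\pi)$.

(b) Apply the same identity with the signal $b_t$ in both models. Now $W\in[0,H-1]$, so $|\rho_t(\pi)-\beta_t(\pi)|\le(H-1)\rho_t(\pi)$. Exchanging the two models gives the bound $(H-1)\beta_t(\pi)$. Neither (a) nor (b) depends on where the trajectory starts.

(c) Couple the two trajectories step by step. If they agree up to $z$, they separate there with probability at most $b_t(z)$. So they separate with probability at most $\ip{b_t,\hat q^\pi}$.

(d) We have $\bar n_{t+1}(z)\le2n_t(z)+4\Lambda+1\le7\max(\Lambda,n_t(z))$, so $b_t(z)^2\le7\Lambda/\bar n_{t+1}(z)$. Hence
\[
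\sum_{\tau\le t}q^{\pi_\tau}(z)b_\tau(z)\le2\sqrt{7\Lambda\,\bar n_{t+1}(z)} .
\]
Since $\sum_z\bar n_{T+1}(z)=HT$, Cauchy--Schwarz gives the first claim. If $b_t(z)\ge x$, then $\bar n_{t+1}(z)\le7\Lambda/x^2$, and the display is at most $14\Lambda/x$. Taking the last such $t$ and summing over $z$ gives the second claim.

For the third, define the clipped bonus $b_t^x:=b_t\ind\{b_t\ge x\}$. Clipping removes at most $Hx$ from any trajectory, so
\begin{equation}\label{eq:clip}
\beta_t(\pi)\ge2Hx\quad\Longrightarrow\quad\beta_t(\pi)\le2\ip{b_t^x,q^\pi}.
\end{equation}
Thus an episode with $\beta_t(\pi_t)\ge x$ contributes at least $x/2$ to the sum clipped at $x/(2H)$. That sum is at most $28SAH^2\Lambda/x$.
\end{proof}

\section{Proofs for Strong Regret}\label{app:strong}

\begin{proof}[Proof of Proposition~\ref{prop:activate}]
The multiplier $\nu$ lies in a cell, which has dimension at most $m$. By Carath\'eodory's theorem, $\nu$ is a convex combination of at most $d$ vertices of that cell. One of them, $v$, has weight at least $1/d$. Each of $\nu_i$, $\varphi(\nu)$ and $\Delta_\nu(z)$ is linear and nonnegative on the cell. So its value at $\nu$ is at least $1/d$ times its value at $v$.
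\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poor}]
Let $\pi$ solve \eqref{eq:opt}. Since $\tg(\pi)\ge0$ and $\varphi(\nu^*)=0$,
\[
\kappa\,\tg_0(\pi)\le\ip{\nu^*,\tg(\pi)}\le\ip{\nu^*,g(\pi)}+3\rho_t(\pi)\le3\rho_t(\pi).
\]
If $\nu_t$ activates $v$, then optimism and \eqref{eq:kkt} give
\[
\varphi(v)/d\le\varphi(\nu_t)\le\max_\pi\ip{\nu_t,\tg(\pi)}=\ip{\nu_t,\tg(\pi_t)}=\nu_{t,0}\,\tg_0(\pi_t)\le3\rho_t(\pi_t)/\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $r:=-g_0(\pi_t)$. We may assume $r>0$. By Proposition~\ref{prop:warm}, $r\le3\rho_t(\pi_t)$. If $i\ge1$ and $v_i>0$, then $\nu_{t,i}>0$, so $\tg_i(\pi_t)=0$ by \eqref{eq:kkt}. The lower bound in Lemma~\ref{lem:noise}(a) then gives
\[
g_i(\pi_t)\le-\rho_t(\pi_t)\le-r/3 .
\]
Also $g_0(\pi_t)\le-r/3$. As $v$ is a probability vector, $\ip{v,g(\pi_t)}\le-r/3$. By \eqref{eq:pd} and $\varphi(v)=0$, the left side equals $-\ip{\Delta_v,q^{\pi_t}}$.
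\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Assume consistency. The second bound is Proposition~\ref{prop:warm}. Put $x:=\Gamma/(6dH^2)$. We claim that in every episode,
\begin{equation}\label{eq:episode}
(-g_0(\pi_t))_+\le18dH^2\ip{b_t^x,q^{\pi_t}} .
\end{equation}
Summing this with Lemma~\ref{lem:noise}(d) gives the first bound. To prove it, let $\nu_t$ activate $v$.

\emph{Suppose $v$ is poor.} By Lemmas~\ref{lem:poor} and~\ref{lem:noise}(b), $\beta_t(\pi_t)\ge\Gamma/(3dH)=2Hx$. The regret of the episode is at most $3H\beta_t(\pi_t)$, so \eqref{eq:clip} yields \eqref{eq:episode}.

\emph{Suppose $v$ is optimal.} Fix $z=(h,s,a)$ with $q^{\pi_t}(z)>0$ and $\Delta_v(z)>0$, and consider values weighted by $\nu_t$. By optimism, the true optimal value of $(h,s)$ is at most its optimistic optimal value. By \eqref{eq:kkt}, the latter equals $\sum_i\nu_{t,i}\tilde V_i^{\pi_t}(z)$. The true optimal action value of $z$ is at least $\sum_i\nu_{t,i}V_i^{\pi_t}(z)$. So $\Delta_{\nu_t}(z)\le3\rho_t(\pi_t;z)$, and
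\[
\Gamma\le\Delta_v(z)\le d\,\Delta_{\nu_t}(z)\le3dH\beta_t(\pi_t;z).
\]
In particular $\beta_t(\pi_t;z)\ge2Hx$. The argument for \eqref{eq:clip}, started at $z$, gives
\[
\Delta_v(z)\le6dH\ \E^{\pi_t}\Big[\sum_{k\ge h}b_t^x(z_k)\Bigm|z_h=z\Big].
\]
This also holds when $\Delta_v(z)=0$. Multiply by $q^{\pi_t}(z)$ and sum over $z$. Each of the $H$ steps contributes at most $6dH\ip{b_t^x,q^{\pi_t}}$. Lemma~\ref{lem:good} now gives \eqref{eq:episode}.
\end{proof}

\section{Proofs for Expected Regret and Violation}\label{app:both}

\subsection{The Optimal Face}

Any state reached by an optimal policy occurs in $Z^*$. Hence $Z^*$ is \emph{closed}: the initial state, and every possible successor of a triple in $Z^*$, occur in $Z^*$. It follows that the occupancy vectors of $\face(Z^*)$ are exactly the points of $\mathcal Q$ supported on $Z^*$.

\begin{proof}[Proof of Lemma~\ref{lem:face}]
Let $\nu$ be optimal and $\pi^*\in\Pi^*$. By \eqref{eq:pd},
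\[
0\le\ip{\nu,g(\pi^*)}=-\ip{\Delta_\nu,q^{\pi^*}}\le0 .
\]
Both inner products are sums of nonnegative terms, so all these terms vanish. Thus $\nu=0$ on $J^*$ and $\Delta_\nu=0$ on $Z^*$. By \eqref{eq:pd} again, $\ip{\nu,g}=0$ on $\face(Z^*)$.

It remains to show that each of (a)--(c) holds for all small enough $\gamma$. This is immediate for (b). The theorem of \citet{hoffman1952} states that the distance from a point to a nonempty polyhedron is at most a constant times its largest violation of the defining inequalities. Applying it to $\{q\in\mathcal Q:\ip{f_i,q}\ge\alpha_i,\ 0\le i\le m\}$ gives (a).

For (c), average the occupancy vectors of optimal policies that witness each element of $Z^*$ and $J^*$. The result $q^\circ$ is optimal and is positive on all of $Z^*$. Its vector $\sigma^\circ$ of surplus utilities lies in $(0,1]$ on $J^*$ and vanishes elsewhere. So $(q^\circ,\sigma^\circ)$ is in the relative interior of
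\[
\{q\in\mathcal Q:\operatorname{supp}q\subset Z^*\}\times\Sigma(J^*).
\]
The set $\mathcal U$ is an affine image of this polytope, and $(q^\circ,\sigma^\circ)$ maps to $0$. Hence $0$ is in the relative interior of $\mathcal U$.
\end{proof}

\subsection{The Exploration Test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We drop the subscript $t$ from $\varepsilon$ and $\rho$.

(a) By Lemma~\ref{lem:poor}, $\tg_0(\tilde\pi_t)\le3\varepsilon^3/\gamma\le\varepsilon^2$. Optimal policies have $\tg\ge0$, so $\Pi^*\subset\mathcal C_t$. Every $\pi\in\mathcal C_t$ has $\rho(\pi)\le\varepsilon^2$, and hence $|\hat q^\pi(z)-q^\pi(z)|\le\varepsilon^2$ by Lemma~\ref{lem:noise}(c). Since $\gamma-\varepsilon^2\ge\varepsilon$, Lemma~\ref{lem:face}(b) gives $Z^*\subset Z_t$ and $J^*\subset J_t$.

Conversely, every $\pi\in\mathcal C_t$ has $\tg_i(\pi)\ge-\varepsilon^2$, and so $g_i(\pi)\ge-4\varepsilon^2$, for all $i$. By Lemma~\ref{lem:face}(a), $q^\pi$ is within $4\varepsilon^2/\gamma$ of an optimal occupancy vector. Thus, for $z\notin Z^*$ and for $i\ge1$ outside $J^*$,
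\[
\hat q^\pi(z)\le5\varepsilon^2/\gamma<\varepsilon,\qquad\tg_i(\pi)\le7\varepsilon^2/\gamma<\varepsilon .
\]

(b) Let $\operatorname{out}(\pi):=\sum_{z\notin Z^*}q^\pi(z)$. We first show that for every policy,
\begin{equation}\label{eq:exit}
\rho(\pi)\le2\rho^*+(\gamma/8)\operatorname{out}(\pi).
\end{equation}
Run $\pi$ in the empirical model, and split the trajectory at its first triple $z=(h,s,a)$ outside $Z^*$, if there is one. The expected bonus before this exit is at most $\rho^*$. Indeed, up to the exit, $\pi$ can be coupled with a policy in $\face(Z^*)$ that replaces disallowed actions by allowed ones.

By closedness and Lemma~\ref{lem:noise}(c), the exit state $(h,s)$ occurs in $Z^*$. Some optimal policy reaches it with probability at least $\gamma$ under $P$, and so at least $\gamma-\rall\ge\gamma/2$ under $\hat P$. Follow that policy before step $h$, take $a$ at $(h,s)$, and follow $\pi$ afterwards. The resulting policy has noise scale at least $(\gamma/2)\rho(\pi;z)$. Hence $\rho(\pi;z)\le2\rall/\gamma\le\gamma/16$.

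By Lemma~\ref{lem:noise}(c), the empirical probability of an exit is at most $\operatorname{out}(\pi)+\rho(\pi)$. So $\rho(\pi)\le\rho^*+(\gamma/16)(\operatorname{out}(\pi)+\rho(\pi))$, which implies \eqref{eq:exit}.

Now let $\pi$ be feasible for \eqref{eq:opt} and within $\eta$ of its maximum. Then $g_i(\pi)\ge-\eta-3\rho(\pi)$ for all $i$, so $\operatorname{out}(\pi)\le(\eta+3\rho(\pi))/\gamma$ by Lemma~\ref{lem:face}(a). Substituting in \eqref{eq:exit} and rearranging,
\[
\rho(\pi)\le(16\rho^*+\eta)/5\le(4\varepsilon^3+\eta)/5 .
\]
The choices $\eta=0$ and $\eta=\varepsilon^2$ show that neither threshold is exceeded. The program is feasible by Proposition~\ref{prop:warm}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:both}}

Norms without a subscript are Euclidean. Let
\[
B:=3\sqrt m,\qquad t_0:=\lceil K(8/\gamma)^8\rceil,\qquad t_1:=\lceil c\,m^2K/\gamma^9\rceil,
\]
where $c$ is a sufficiently large absolute constant. Note that $\varepsilon_t\le\gamma/8$ for $t\ge t_0$. An episode adds at most $1$ to either metric, so we may assume $n>t_1$.

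Let $\xi_t:=Y_{t+1}-Y_t$, so that $\|\xi_t\|\le B$. Let $\mu_t:=\E_t\xi_t$, where $\E_t$ conditions on the history before episode $t$. Unless the episode explores, $\mu_t=g_{1:m}(\pi_t)-\sigma_t$. Let $y_t$ be the orthogonal projection of $Y_t$ onto $\mathcal L$.

\paragraph{Step 1: A Good Event.} Let $X_t:=\|y_{t+1}\|-\E_t\|y_{t+1}\|$. It is zero in exploring episodes. Otherwise, given the history, it lies in an interval of length $2B$. Let $\mathcal G$ be the event that consistency holds and that, for all $t_0\le t'<t\le T+1$,
\begin{align}
\sum_{t'\le\tau<t}X_\tau&\le\frac\gamma4\,\#\{\tau\in[t',t):\tau\text{ does not explore}\}+\frac{4B^2\Lambda}\gamma,\label{eq:mart}\\
\Big\|\sum_{t_0\le\tau<t}(\xi_\tau-\mu_\tau)\Big\|&\le\sqrt{mt\Lambda}.\label{eq:walk}
\end{align}
For fixed $t'$, Hoeffding's lemma with parameter $\gamma/(2B^2)$ and Ville's inequality show that \eqref{eq:mart} ever fails with probability at most $e^{-2\Lambda}$. Each coordinate of $\xi_\tau-\mu_\tau$ lies in a predictable interval of length $1$. So for fixed $t$, Azuma's inequality bounds the failure probability of \eqref{eq:walk} by $2me^{-2\Lambda}$. In total, $\mathcal G$ fails with probability at most $\delta/2+(2m+1)Te^{-2\Lambda}\le1/T$.

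Steps 2--4 take place on $\mathcal G$. By Lemma~\ref{lem:test}(a), every non-exploring episode $t\ge t_0$ then uses $(Z^*,J^*)$, and so has $\mu_t\in\mathcal U\subset\mathcal L$.

\paragraph{Step 2: Corrections Have Negative Drift.} Consider such an episode. For $\pi\in\face(Z^*)$, Lemma~\ref{lem:noise}(a) gives $|\ip{Y_t,\hat g_{1:m}(\pi)-g_{1:m}(\pi)}|\le e_t$. Also $\ip{Y_t,\mu}=\ip{y_t,\mu}$ for $\mu\in\mathcal U$. By Lemma~\ref{lem:face}(c),
\begin{equation}\label{eq:ball}
\gamma\|y_t\|\le\max_{\mu\in\mathcal U}\,(-\ip{y_t,\mu})\le D_t+e_t .
\end{equation}
If the episode corrects, then $D_t\ge3e_t+B^2$ and $-\ip{y_t,\mu_t}\ge D_t-e_t>0$. In particular $y_t\ne0$. We have $\|y_{t+1}\|^2\le\|y_t\|^2+2\ip{y_t,\xi_t}+B^2$. Concavity of the square root and \eqref{eq:ball} give
\[
\E_t\|y_{t+1}\|-\|y_t\|\le-\frac{D_t-e_t-B^2/2}{\|y_t\|}\le-\frac{D_t+e_t}{2\|y_t\|}\le-\frac\gamma2 .
\]
A probe has drift at most $B$. Suppose that $t'\ge t_0$ and that $[t',t)$ contains $N_c$ corrections and $N_p$ probes. Adding \eqref{eq:mart} to the drifts,
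\begin{equation}\label{eq:window}
\|y_t\|\le\|y_{t'}\|-\frac\gamma4N_c+2BN_p+\frac{4B^2\Lambda}\gamma .
\end{equation}

\paragraph{Step 3: The Face Is Learned Quickly, and Exploration Is Rare.} Fix $t\in[t_1,T]$. Let $N$ count the episodes in $[t_0,t)$ that probe or explore. Apply \eqref{eq:window} with $t'=t_0$, using $\|y_t\|\ge0$ and $\|y_{t_0}\|\le Bt_0$. This gives
\[
t=t_0+N_c+N\le\frac{5Bt_0}\gamma+\frac{16B^2\Lambda}{\gamma^2}+\frac{9B}\gamma N .
\]
For large $c$ the first two terms on the right sum to at most $t_1/2$. So $N\ge\gamma t/(18B)$.

Each of these $N$ episodes $\tau$ has $\rho_\tau(\pi_\tau)\ge\rho_\tau^*$. Bonuses never increase, so Lemma~\ref{lem:noise}(b) gives, for every $\pi\in\face(Z^*)$,
\[
\rho_t(\pi)\le H\beta_t(\pi)\le H\beta_\tau(\pi)\le H^2\rho_\tau(\pi)\le H^2\rho_\tau(\pi_\tau)\le H^3\beta_\tau(\pi_\tau).
\]
Thus $N$ episodes have $\beta_\tau(\pi_\tau)\ge\rho_t^*/H^3$. By Lemma~\ref{lem:noise}(d), $N\le K/(\rho_t^*)^2$. We conclude that
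\begin{equation}\label{eq:rate}
\rho_t^*\le\sqrt{\frac{18BK}{\gamma t}}\le\min\Big\{\frac{\varepsilon_t^3}4,\ \frac\gamma{8\sqrt m}\Big\}\qquad(t_1\le t\le T).
\end{equation}
The second inequality needs $t\ge K(288B/\gamma)^4$ and $t\ge1152\,mBK/\gamma^3$, both of which hold for large $c$.

By Lemma~\ref{lem:test}(b), an episode $t\ge t_1$ can now explore only if $\rall_t>\gamma^2/32$. It then has $\beta_t(\pi_t)\ge\gamma^2/(32H)$. By Lemma~\ref{lem:noise}(d), there are at most $1024K/\gamma^4$ such episodes.

\paragraph{Step 4: The Ledger Stays Small in $\mathcal L$.} Since $\mu_\tau\in\mathcal L$ for $\tau\ge t_0$, \eqref{eq:walk} gives $\|Y_t-y_t\|\le Bt_0+\sqrt{mt\Lambda}$. Suppose that episode $t\ge t_1$ probes. Then $D_t<3e_t+B^2$, so by \eqref{eq:ball} and \eqref{eq:rate},
\begin{align*}
\gamma\|y_t\|&\le B^2+4\sqrt m\,\rho_t^*\big(\|y_t\|+Bt_0+\sqrt{mt\Lambda}\big)\\
&\le B^2+\frac\gamma2\big(\|y_t\|+Bt_0\big)+4m\sqrt{18BK\Lambda/\gamma}.
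\end{align*}
As $\Lambda\le K$, this implies $\|y_t\|\le Bt_1$ for large $c$. The same bound is trivial for $t\le t_1$.

For any $t\in(t_1,T+1]$, let $t'$ be the episode just after the last probe in $[t_1,t)$, or $t_1$ if there is none. Then \eqref{eq:window} applies with $N_p=0$. Hence
\begin{equation}\label{eq:small}
\|y_t\|\le Bt_1+B+4B^2\Lambda/\gamma\le2Bt_1\qquad\text{for all }t\le T+1 .
\end{equation}

\paragraph{Step 5: Expectations.} Let $\mathcal T$ be the set of episodes $t\in[t_0,n]$ that do not explore and have $(Z_t,J_t)=(Z^*,J^*)$. Membership of $t$ is determined before episode $t$ is played. Also, $\mu_t\in\mathcal L$ for $t\in\mathcal T$, whether or not $\mathcal G$ holds. Therefore
\[
M:=\E\sum_{t\in\mathcal T}\mu_t=\E\sum_{t\in\mathcal T}(y_{t+1}-y_t).
\]
On $\mathcal G$, the last sum is $y_{n+1}-y_{t_0}$. Off $\mathcal G$, its norm is at most $BT$. So \eqref{eq:small} gives $\|M\|\le4Bt_1+B\le5Bt_1$. By Step 3, the expected number of episodes up to $n$ that lie outside $\mathcal T$ is at most $t_1+1024K/\gamma^4+1\le2t_1$.

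For $t\in\mathcal T$ and $i\ge1$, we have $g_i(\pi_t)=\mu_{t,i}+\sigma_{t,i}\ge\mu_{t,i}$. By Lemma~\ref{lem:face}, $\ip{\nu^*,g(\pi_t)}=0$ and $\ip{\nu_{1:m}^*,\sigma_t}=0$, so $-g_0(\pi_t)=\ip{\nu^*_{1:m},\mu_t}/\kappa$. Hence
\[
\evio_n\le2t_1+5Bt_1,\qquad\ereg_n\le2t_1+5Bt_1/\gamma .
\]
Substituting the values of $B$, $t_1$, $K$ and $\Lambda$ proves the theorem.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Here the multiplier $(0,1)$ is optimal. By Lemma~\ref{lem:face}, $g_1=0$ on $\face(Z^*)$. Applying the same lemma to $\nu^*$ gives $g_0=0$ there too. So, with $n=T$, every episode in $\mathcal T$ plays an optimal policy. On $\mathcal G$, at most $2t_1$ episodes lie outside $\mathcal T$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x_t$ be the probability that $\pi_t$ takes the second action, and put $X_T(p):=\sum_{t\le T}(x_t-1/(4p))$. Then
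\[
-\sum_{t\le T}g_0(\pi_t)=X_T(p),\qquad-\sum_{t\le T}g_1(\pi_t)=-pX_T(p).
\]

Suppose that $p$ and $p'=p+1/(2\sqrt T)$ both lie in $[1/2,3/4]$. The KL divergence between the laws of the two histories is at most $T(p-p')^2/(p'(1-p'))\le4/3$. By the Bretagnolle--Huber inequality \citep[Thm.~14.2]{lattimore2020}, every event $E$ satisfies
\[
\mathbb P_p(E)+\mathbb P_{p'}(E^c)\ge e^{-4/3}/2\ge1/8 .
\]
The targets $T/(4p)>T/(4p')$ differ by at least $2\sqrt T/9$. Let $E$ be the event that $\sum_tx_t$ is below their midpoint. Then
\begin{equation}\label{eq:two}
\E_p|X_T(p)|+\E_{p'}|X_T(p')|\ge\sqrt T/72 .
\end{equation}

Let $W_k$ be the measurable set of $p$ such that $\E_p|X_T(p)|<\sqrt T/144$ for all $T\ge k$. By \eqref{eq:two}, no two points of $W_k$ differ by $1/(2\sqrt T)$ for any $T\ge k$. Steinhaus's theorem says that the difference set of a set of positive measure contains a neighbourhood of $0$. So each $W_k$ is null. For almost every $p$, therefore, $\E_p|X_T(p)|\ge\sqrt T/144$ for infinitely many $T$.

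Finally, write $X=X_T(p)$. We have $X_+\le\sreg_T$ and $(-X)_+\le2\svio_T$. The identities $|X|=2X_+-X=2(-X)_++X$ give
\[
\E|X|\le2\E\sreg_T+2(\evio_T)_+\qquad\text{and}\qquad\E|X|\le4\E\svio_T+\ereg_T .
\]
Both claims follow.
\end{proof}

\end{document}
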